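# The Price of Removing the Adversary from Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) methods that use the environment's dynamics usually solve a game between a policy and a reward. IQ-Learn and its successors replace this game with a single objective. We determine how well any such replacement can work when the dynamics are stochastic and unknown. Fix the discount and the data coverage. If a bounded loss is minimized up to excess risk $\eta$, the smallest imitation gap that can be guaranteed over all state spaces is $\Theta(1/\log(1/\eta))$. For states of $d\ge1/\varepsilon$ bits, the best tolerance for gap $\varepsilon$ satisfies $\log(1/\eta)=\Theta(\min\{1/\varepsilon,\log d\})$. A non-adversarial objective must therefore be solved to exponential precision or pay for the dimension of the observations, as a world model does.

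The lower bound allows every parameterization, on-policy data and small mini-batches, and it extends to demonstrations with actions. It holds in environments with one binary decision, where reinforcement learning is easy and adversarial IL is sample-efficient. The matching upper bound is a new model-free objective, built on Hilbert's inequality, in which policies and rewards cooperate.

## 1 Introduction

Demonstrations are often the easiest way to specify a task. Behavioral cloning fits the demonstrated actions [1], and it works well when the expert's policy can be learned [2]. Otherwise the learner needs the dynamics to find its own way of producing the expert's outcomes. The standard formulation is a game: a reward looks for a difference between learner and expert, and the policy removes it [3, 4, 5].

Games are hard to train, and much recent work tries to avoid them. Garg et al. [6] represent both reward and policy by one soft $Q$-function, which turns the game into a single optimization problem. Later methods change the regularizer [7] or add Bellman constraints [8]. These programs apply a nonlinear penalty or a constraint to an expectation over next states. When the dynamics are stochastic, substituting an observed next state changes the program. This leaves a basic question open: *can some other loss, computed from samples, do the adversary's job?*

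In this work, we show that it can, but at an exponential price, and we find the order of the exponent. The idea is to reveal an environment a little at a time, so that the expected loss of each parameter is a martingale. Each time the previous minimizer becomes unacceptable, the optimal loss must fall. We build an imitation problem in which this happens exponentially often, although every solution has a short description.

We make the following contributions:

- We prove that every direct objective admits a parameter with excess risk $O(2^{-L})$ and imitation gap $\Omega(1/L)$. For single-sample losses, adversarial training beats this gap on the same problems with $O(L^3)$ samples.
- We give a model-free direct objective that attains this trade-off in every MDP whose data cover the expert.
- We extend the lower bound to demonstrations with actions, exact minimizers of well-conditioned objectives, Gibbs sampling and training in stages.

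**Table 1:** Optimization tolerance that guarantees gap $\varepsilon$ for states of $d\ge1/\varepsilon$ bits. The discount and coverage are fixed, and constant factors are omitted.

| Objective | Dynamics | Tolerance |
|---|---|---|
| Min-max game | stochastic | $\varepsilon$ |
| Regularized dual | deterministic | $\varepsilon^3$ |
| World model | stochastic | $\varepsilon^2/d$ |
| **Hilbert objective (Theorem 4.1)** | stochastic | $e^{-O(1/\varepsilon)}$ |
| **Any direct objective (Theorem 3.1)** | stochastic | at most $\max\{e^{-\Omega(1/\varepsilon)},1/d\}$ |

## 2 Background

**Preliminaries.** We consider finite MDPs $(\mathcal S,\mathcal A,p_0,P,\gamma)$ with $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. The normalized discounted occupancy measure of a policy is $\rho_\pi$. The expert's state occupancy is $\rho_E$. For a class $\mathcal R$ of rewards $r:\mathcal S\to[-1,1]$, the imitation gap is

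$$\operatorname{gap}_P(\pi)=\sup_{r\in\mathcal R}\ \mathbb E_{\rho_E}[r]-\mathbb E_{\rho_\pi}[r].$$

The corresponding loss in return is $H$ times the gap. A gap of $\varepsilon$ forces a total variation distance of at least $\varepsilon/2$. Our lower bounds thus also apply to the KL, Hellinger, Jensen–Shannon and $\chi^2$ divergences, at level $\Omega(\varepsilon^2)$.

A *sample* is either an episode from $p_0$, with actions chosen by the learner, or a replay transition $(s,a)\sim\mu$, $s'\sim P(\cdot|s,a)$. The learner knows $\mathcal S,\mathcal A,p_0,\gamma,\mu,\mathcal R$ and $\rho_E$, which together form a *problem*. It does not know $P$. We call $P$ *admissible* if some policy $\pi^*$ has state occupancy $\rho_E$ and satisfies $\rho_{\pi^*}(s,a)\le C\mu(s,a)$ for all $(s,a)$. The constant $C$ is the coverage.

**Direct objectives.** We define non-adversarial training broadly.

**Definition 2.1.** A *direct objective with batch size $m$* is a set $\Theta$ together with, for each $\theta\in\Theta$, a policy $\pi_\theta$ and an experiment. The experiment draws at most $m$ samples, possibly adaptively, and returns a loss in $[0,1]$. All of these may depend on the problem in any way. We write $\mathcal J(\theta,P)$ for the expected loss and

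$$\mathcal E(\theta,P)=\mathcal J(\theta,P)-\inf_{\theta'}\mathcal J(\theta',P)$$

for the excess risk. The objective is *$(\eta,\varepsilon)$-calibrated* at $P$ if $\mathcal E(\theta,P)\le\eta$ implies $\operatorname{gap}_P(\pi_\theta)\le\varepsilon$.

The parameter can contain any number of networks, including a model. Computing $\pi_\theta$ from $\theta$ may involve arbitrary planning. We assume no convexity or continuity. The sampled IQ-Learn loss with bounded $Q$ has this form after rescaling; Section 5.1 treats its use of demonstrated actions.

**Adversarial imitation.** Let $w:\mathcal S\times\mathcal A\to[0,C]$ be a weight function. It defines the policy $\pi_w(a|s)\propto w(s,a)\mu(s,a)$, chosen arbitrarily where the normalizer vanishes. The adversary plays $g=(r,V)$ with $|r|\le1$ and $|V|\le H$. On a transition $\omega=(s,a,s')$, set

$$\delta_g(\omega)=r(s)+\gamma V(s')-V(s),\qquad c_g=\mathbb E_{\rho_E}[r]-(1-\gamma)\mathbb E_{p_0}[V],$$

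$$U(w,g;\omega)=c_g-w(s,a)\,\delta_g(\omega).$$

Then $|c_g|\le2$ and $|\delta_g|\le2H$. Let $U(w,g)$ be the mean over replay transitions, and let $V_r^\pi$ be the value function of $\pi$ for reward $r$. The following identities are standard [9, 10].

**Lemma 2.2.** *For admissible $P$, the weight $w^*=\rho_{\pi^*}/\mu$ satisfies $U(w^*,g)=0$ for all $g$. For all $w$ and $r$,*

$$U\big(w,(r,V_r^{\pi_w})\big)=\mathbb E_{\rho_E}[r]-\mathbb E_{\rho_{\pi_w}}[r].$$

So minimizing $\sup_gU(w,g)$ to tolerance $\varepsilon$ gives gap $\varepsilon$. This is the benchmark for a direct objective.

## 3 Lower Bound Framework

Fix integers $L\ge2$ and $m\ge1$. Put $M=1$ if $m=1$, and $M=2^{m+2L+1}$ otherwise.

**Theorem 3.1.** *There is a two-action problem with $C=2$ and $\log_2|\mathcal S|\le2^{L+2}M$, and a family $\mathcal P$ of admissible dynamics, with the following properties.*

*(a) For every direct objective with batch size $m$, there are $P\in\mathcal P$ and $\theta\in\Theta$ such that*

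$$\mathcal E(\theta,P)\le2^{4-L}\qquad\text{and}\qquad\operatorname{gap}_P(\pi_\theta)\ge\frac{\gamma}{4L}.$$

*(b) There is an empirical min-max objective built from $n$ episodes such that, for every $P\in\mathcal P$, with probability at least $1-\zeta$, all its $\eta$-minimizers have gap at most*

$$\eta+O\Big(\sqrt{\big(L\log(4M)+\log(1/\zeta)\big)/n}\Big).$$

In particular, for $\gamma\ge1/2$, matching the expert's return to within a constant can require tolerance $2^{-\Omega(H)}$. The difficulty comes from the unknown reward. If $r$ is known, the rescaled negative return of a policy is a direct objective whose excess risk is proportional to its suboptimality.

**The tree.** Take a complete binary tree of depth $L$. Number its $T=2^L$ leaves $0,\dots,T-1$ from left to right. A *label* is one of the $2M$ functions $x\mapsto\pm x_i$ on $\{\pm1\}^M$. Each non-root node $v$ has two labels, $\alpha_v$ and $\beta_v$. A node may be *wired*, which puts $\alpha_v$ in use. It may also be *closed*, which puts $\beta_v$ in use.

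**The dynamics.** An initial state is a pair $(k,u)$. The depth $k$ is uniform on $\{1,\dots,L\}$, and $u$ contains an independent uniform block $u_v\in\{\pm1\}^M$ for every non-root node. After an action $a\in\{\pm1\}$, the environment draws two variables at each non-root node, independently across nodes:

1. The signal $z_v$ equals $a\,\alpha_v(u_v)$ if $v$ is wired. Otherwise it is a fresh fair sign.
2. The block $x_v$ is uniform on $\{\pm1\}^M$. If $v$ is closed, it is conditioned on $\beta_v(x_v)=z_v$.

Let $D_k$ denote the nodes of depth $k$. The next state is absorbing and comes from one of three branches:

- With probability $1/2$ it is $(\mathsf{node},k-1,y)$. For each $p\in D_{k-1}$, the bit $y_p$ is the signal of an independent uniformly random child of $p$.
- With probability $1/4$ it is $(\mathsf{node},k,(-z_v)_{v\in D_k})$ if $k<L$, and a blank state $\bot$ if $k=L$.
- With probability $1/4$ it is $(\mathsf{valve},k,(x_v)_{v\in D_k})$.

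In the environment $P_t$, a node is wired if its leftmost leaf is at most $t$, and closed if its rightmost leaf is less than $t$. The family $\mathcal P$ consists of all $P_t$, over all labels. Let $v_0,\dots,v_L$ be the path from the root to leaf $t$. The expert in $P_t$ plays $a=\alpha_{v_k}(u_{v_k})$.

One can read the mean of $z_v$ as a flow into $v$. Matching the expert at node states requires a unit of flow to leave the root and be conserved. Matching it at valve states forbids flow into closed nodes. Unwired nodes carry no flow, so the only exit is leaf $t$.

**Lemma 3.2.** *The expert's state occupancy $\rho_E$ is the same for all $t$ and all labels.*

We take $\mu=\rho_E\times\mathrm{Unif}(\mathcal A)$, which makes every $P_t$ admissible with $C=2$.

Let $c_k$ be the sibling of $v_k$. Define

$$r_t(\mathsf{node},k,y)=y_{v_k},\qquad r_t(\mathsf{valve},k,x)=-\beta_{c_k}(x_{c_k})\ \text{ if $c_k$ is closed},$$

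and set $r_t=0$ elsewhere. Let $\mathcal R$ contain these rewards for all $t$ and all labels.

**Lemma 3.3.** *In $P_t$,*

$$\mathbb E[r_t(s')\mid(k,u),a]=\tfrac14\,\mathbf 1\{k=L\}\;a\,\alpha_{v_L}(u_{v_L}).$$

*Hence, with $f_t(\pi)=\mathbb E_\pi[a\,\alpha_{v_L}(u_{v_L})\mid k=L]$, we have $\operatorname{gap}_{P_t}(\pi)\ge\gamma(1-f_t(\pi))/(4L)$.*

A good policy must therefore know the label of the newest leaf. The next lemma says that a new label barely changes any loss on average.

**Lemma 3.4.** *Let $P$ be defined by any sets of wired and closed nodes. Obtain $P'$ by wiring or closing one more node, with a uniformly random label. For every $\theta$,*

$$\big|\mathbb E\,\mathcal J(\theta,P')-\mathcal J(\theta,P)\big|\le\frac12\sqrt{\frac{2^{m-1}-1}{M}}\le2^{-L-2}.$$

Now draw all labels independently and uniformly. For each $t$, choose $\theta_t$ with $\mathcal E(\theta_t,P_t)\le2^{-L-1}$, as a function of the labels in use in $P_t$.

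**Proposition 3.5.** *Let $t$ be uniform on $\{1,\dots,T-1\}$ and independent of the labels. With probability at least $1/4$,*

$$\mathcal E(\theta_{t-1},P_t)\le12\cdot2^{-L}\qquad\text{and}\qquad f_t(\pi_{\theta_{t-1}})\le0.$$

The previous minimizer thus remains almost optimal after its policy has stopped working. Together with Lemma 3.3, this gives Theorem 3.1(a). The proofs are in Appendix A.

## 4 Approach

We now construct direct objectives that meet the lower bound. Each uses one replay transition per loss evaluation. The proofs are in Appendix B.

### 4.1 The Hilbert objective

Let $\mathcal W$ be a class of weights and $\mathcal G$ a class of pairs $(r,V)$. Fix an integer $K\ge2$ and put $B=13CH$. A parameter is a list

$$\theta=\big((w_1,g_1),\dots,(w_\ell,g_\ell)\big),\qquad K\le\ell\le4K,$$

with $w_i\in\mathcal W$ and $g_i\in\mathcal G$. The length and all the entries jointly *maximize* the mean of

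$$\Phi(\theta;\omega)=\sum_{i\ne j}\frac{U(w_j,g_i;\omega)}{i-j}-2B\ell. \tag{1}$$

The loss is $-\Phi/(12BK)$. The output policy is $\pi_{\bar w}$, where

$$\bar w=\frac1{h_\ell}\sum_{j=1}^{\ell}\frac{w_j}{\ell+1-j},\qquad h_\ell=\sum_{j=1}^{\ell}\frac1j.$$

Each weight is credited for beating earlier adversaries, and each adversary for beating earlier weights. Hilbert's inequality bounds the total credit by $B\ell$. If $\pi_{\bar w}$ has gap $\varepsilon$, one more pair earns at least $\varepsilon\ln\ell$. So a long list with a large gap cannot be nearly optimal.

**Theorem 4.1.** *The loss lies in $[0,1]$. Let $P$ be admissible. Suppose that $w^*\in\mathcal W$, and that $(r,V_r^{\pi_w})\in\mathcal G$ for all $r\in\mathcal R$ and $w\in\operatorname{conv}\mathcal W$. Then the objective is*

$$\Big(\frac1{12K},\ \frac{39\,CH}{\ln K}\Big)\text{-calibrated at }P.$$

The classes of all functions with the stated bounds satisfy both assumptions for every admissible $P$.

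### 4.2 World models and deterministic dynamics

For comparison, we record the tolerances of two familiar approaches. The second is a regularized dual in the spirit of [6, 9]. Let $0<\varepsilon\le1$.

**Proposition 4.2.** *Put $\iota=\varepsilon^2/(24C^2H^2)$. Maximum likelihood estimation of $P$, followed by planning, gives an objective that is $(\iota/\ln(|\mathcal S|/\iota),\,\varepsilon)$-calibrated at every admissible $P$.*

**Proposition 4.3.** *There is a model-free objective that is $(\Omega(\varepsilon^3/(CH)^3),\,\varepsilon)$-calibrated at every deterministic admissible $P$.*

Removing the adversary is therefore cheap in a deterministic simulator.

### 4.3 The optimal tolerance

Fix $\gamma$ and $C\ge2$. Let $\eta^*(\varepsilon,d)$ be the supremum of all $\eta\le1$ with this property: every problem with $|\mathcal S|\le2^d$ has a direct objective of batch size one that is $(\eta,\varepsilon)$-calibrated at all admissible dynamics.

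**Corollary 4.4.** *For sufficiently small $\varepsilon$ and all $d\ge1/\varepsilon$,*

$$\max\big\{e^{-O(1/\varepsilon)},\ \Omega(\varepsilon^2/d)\big\}\ \le\ \eta^*(\varepsilon,d)\ \le\ \max\big\{e^{-\Omega(1/\varepsilon)},\ O(1/d)\big\}.$$

*In particular, $\log(1/\eta^*)=\Theta(\min\{1/\varepsilon,\log d\})$.*

## 5 Practical Consequences

The lower bound survives several changes to the training procedure. The proofs are in Appendix C.

### 5.1 Demonstrations with actions

The experts of Section 3 could be cloned if their actions were shown. We can instead use an expert that reaches the same outcomes through a policy too complex to clone.

**Theorem 5.1.** *Fix integers $n,b\ge1$. The construction has a four-action extension, with $O(L+\log(mnb))$ more bits per state, in which Theorem 3.1(b) remains true and the following holds.*

*Let a direct objective with batch size $m$ and $|\Theta|\le2^b$ be chosen as any function of $n$ independent expert trajectories, including their actions. For some environment and expert, with probability at least $1/5$ over these trajectories, some parameter has excess risk at most $2^{4-L}$ and gap at least $\gamma/(16L)$.*

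The number $b$ of parameter bits and the number $n$ of demonstrations affect the state dimension only logarithmically.

### 5.2 Specific optimizers

The failure does not require an optimizer that seeks out bad near-minimizers.

**Proposition 5.2.** *Consider any direct objective of batch size $m$ on the family $\mathcal P$.*

*(a) Suppose $\Theta$ is a metric space and, for each $P\in\mathcal P$, the gap is 1-Lipschitz in $\theta$ and some minimizer $\theta_P$ satisfies $\mathcal E(\theta,P)\ge\lambda\operatorname{dist}(\theta,\theta_P)^2$ for all $\theta$. If $\lambda\ge2^{10-L}L^2/\gamma^2$, then for some $P$ the exact minimizer has gap at least $\gamma/(8L)$.*

*(b) Draw $\theta$ with density proportional to $e^{-\tau\mathcal J(\theta,P)}$ relative to any fixed prior. If $0<\tau\le2^L/24$, then for some $P$ the gap is at least $\gamma/(4L)$ with probability at least $1/4$.*

### 5.3 Training in stages

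A learner may freeze one solution and use it to define the next loss, as with target networks.

**Proposition 5.3.** *Suppose a learner minimizes $k$ direct objectives of batch size $m$ in sequence, each to tolerance $\eta\in(0,1]$. Each objective, and the final policy, may depend on all earlier solutions. If the learner guarantees a gap below $\gamma/(4L)$ on $\mathcal P$, then*

$$k\log_2(4/\eta)>L-4.$$

No fixed number of stages achieves a tolerance that is polynomial in $\varepsilon$ and independent of the state space.

## 6 Related Work

**Adversarial IL:** The game formulation appears in [4, 5], with versions for off-policy data [11] and observations [12]. The payoff $U$ and its regularized dual follow [9, 10]. Moulin et al. [13] and Viano et al. [14] study which value functions must be representable for imitation. Our restriction is on the form of the training problem, in a setting where the data suffice.

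**Non-adversarial IL:** The closest work is Xu et al. [8]. They show that a version of IQ-Learn essentially reduces to cloning, and they give a constrained program equivalent to adversarial IL. Its constraints contain exact conditional expectations. Theorem 3.1 limits every attempt to replace such a program by a sampled loss. We know of no earlier lower bound for imitation that applies to all direct objectives.

**Double sampling and surrogate losses:** The bias of sampled Bellman residuals is classical [15, 16]. Remedies include an adversary [17] and kernel losses on pairs of transitions [18]; bounded losses of the latter kind fall under Definition 2.1. Elicitation theory asks how many parameters or observations a loss needs to recover a statistic exactly [19, 20]. We use the quantitative notion of calibration [21], whose possible exponential smallness was emphasized for structured prediction in [22].

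**Techniques:** Bounding the movement of a martingale through a convex potential is the idea behind Pisier's renorming theorem [23]. Beigel's perceptron lower bound [24] is an earlier example in which sequential choices force exponential weights. Lemma 3.4 uses the second-moment method from sparse detection [25]. The Hilbert kernel in (1) was suggested by its role in triangular truncation [26] and quantum ordered search [27].

## 7 Discussion and Outlook

With unknown stochastic dynamics, the adversary in imitation learning can be removed, but the best dimension-free guarantee then improves only logarithmically with optimization accuracy. Deterministic dynamics avoid this price, and a world model trades it for a dependence on the observation size.

The result has limits. It concerns optimization tolerance, and it does not bound the sample complexity of exact empirical minimization or of arbitrary gradient-based algorithms. The exponential regime needs observations of dimension exponential in $1/\varepsilon$, which Proposition 4.2 shows is unavoidable. The Hilbert objective has exponentially many components and serves to establish tightness. We have not determined the optimal dependence on $C$ and $H$.

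## Appendix A: Proofs for Sections 2 and 3

**Proof for Lemma 2.2.** Telescoping along a trajectory gives

$$\mathbb E_{\rho_{\pi^*}}[V(s)-\gamma V(s')]=(1-\gamma)\mathbb E_{p_0}[V].$$

Thus $U(w^*,g)=\mathbb E_{\rho_E}[r]-\mathbb E_{\rho_{\pi^*}}[r]=0$.

Now let $V=V_r^{\pi_w}$. At each state, $w\mu$ is proportional to $\pi_w$, so the Bellman equation gives $\mathbb E[w\delta_g]=0$. Also $(1-\gamma)\mathbb E_{p_0}[V]=\mathbb E_{\rho_{\pi_w}}[r]$. ∎

**Proof for Lemma 3.2.** The initial distribution is fixed, so it suffices to find the law of the absorbing state. Condition on the initial depth $k$. Under the expert, $z_{v_k}=1$. All other signals are independent fair signs, since the blocks $u_v$ are independent.

Relative to the uniform distribution, the first branch therefore has density $1+y_{v_{k-1}}/2$. For $k<L$, the second has density $1-y_{v_k}$. The third is uniform, because $v_k$ is not closed.

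For $1\le k<L$, the states $(\mathsf{node},k,\cdot)$ are reached from initial depths $k+1$ and $k$. Their total density is

$$\frac1{2L}\Big(1+\frac{y_{v_k}}2\Big)+\frac1{4L}(1-y_{v_k})=\frac3{4L}.$$

At the root the density is $(1+y_{v_0}/2)/(2L)$. Each valve depth has mass $1/(4L)$, as does $\bot$. None of these depends on $t$ or the labels. ∎

**Proof for Lemma 3.3.** Given the signals, the three branches contribute

$$\tfrac14(z_{v_k}+z_{c_k}),\qquad-\tfrac14z_{v_k}\mathbf 1\{k<L\},\qquad-\tfrac14z_{c_k}\mathbf 1\{c_k\text{ closed}\}$$

to the expected reward. If $c_k$ lies to the left of the path, it is closed and its two terms cancel. If it lies to the right, it is unwired and its signal has conditional mean zero. This proves the identity.

The absorbing state has occupancy weight $\gamma$, so $\mathbb E_{\rho_\pi}[r_t]=\gamma f_t(\pi)/(4L)$. The expert has $f_t=1$. ∎

**Proof for Lemma 3.4.** A replay transition is either the first transition of an episode with a uniform action, or a self-loop at a state with a known law. We may therefore assume that the experiment runs exactly $m$ episodes.

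Record the experiment's own randomness and, for each episode, the variables $k,u,a,z,x,s'$ in the order they are generated. The loss is a function of this record.

Wiring $v$ with label $\alpha$ changes only the conditional law of $z_v$. Closing $v$ with label $\alpha$ changes only the conditional law of $x_v$. In the two cases, the likelihood ratio of the record relative to $P$ is

$$\Lambda_\alpha=\prod_{\text{episodes}}\big(1+z_v\,a\,\alpha(u_v)\big)\qquad\text{or}\qquad\Lambda_\alpha=\prod_{\text{episodes}}\big(1+z_v\,\alpha(x_v)\big).$$

Let $\langle\alpha,\alpha'\rangle$ be the mean of $\alpha\alpha'$ on a uniform block. Work under $P$ and condition on earlier episodes. In the first case, $u_v$ is uniform, $z_v$ is a fair sign given $(u,a)$, and $a^2=1$. In the second, $x_v$ is uniform given $z_v$. In both cases, one episode's factor in $\Lambda_\alpha\Lambda_{\alpha'}$ has conditional mean $1+\langle\alpha,\alpha'\rangle$. Hence

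$$\mathbb E_P[\Lambda_\alpha\Lambda_{\alpha'}]=(1+\langle\alpha,\alpha'\rangle)^m.$$

For independent uniform labels, the inner product equals $1$ or $-1$ with probability $1/(2M)$ each, and is otherwise $0$. The $\chi^2$-divergence of the mixture from the law under $P$ is thus

$$\frac{2^m}{2M}+\Big(1-\frac1M\Big)-1=\frac{2^{m-1}-1}{M}.$$

The mean of a $[0,1]$-valued loss changes by at most the total variation distance, which is at most $\frac12\sqrt{\chi^2}$. The last inequality of the lemma follows from the choice of $M$. ∎

**Proof for Proposition 3.5.** Let $G_t=\inf_\theta\mathcal J(\theta,P_t)\in[0,1]$. Suppose that passing from $P_{t-1}$ to $P_t$ takes $n_t$ wiring or closing operations. There are $2T-2$ non-root nodes, so $\sum_tn_t\le4(T-1)$.

Each operation uses a label independent of $\theta_{t-1}$ and of all labels used before it. Applying Lemma 3.4 once per operation gives

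$$\mathbb E\,\mathcal E(\theta_{t-1},P_t)\le\mathbb E[G_{t-1}-G_t]+2^{-L-1}+n_t2^{-L-2}.$$

The first term telescopes. The average over $t$ is at most

$$\frac1{T-1}+2^{-L-1}+2^{-L}\le3\cdot2^{-L}.$$

By Markov's inequality, the excess risk exceeds $12\cdot2^{-L}$ with probability at most $1/4$.

Leaf $t$ is unwired in $P_{t-1}$. Negating its label $\alpha_{v_L}$ leaves $\theta_{t-1}$ unchanged and negates $f_t(\pi_{\theta_{t-1}})$. So this quantity is nonpositive with probability at least $1/2$. Both conclusions hold with probability at least $1/4$. ∎

**Proof for Theorem 3.1.** The number of states is at most $4L\cdot2^{2^{L+1}M}\le2^{2^{L+2}M}$. Part (a) follows from Proposition 3.5 and Lemma 3.3.

For (b), let $\Pi$ contain the experts of all environments in $\mathcal P$. An expert or a reward is determined by a leaf and at most $L$ labels, so $|\Pi|,|\mathcal R|\le(4M)^L$. Collect $n$ episodes with uniform actions, and let $(s_i,a_i,s_i')$ be their first transitions. Minimize over $\pi\in\Pi$ the objective

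$$\max_{r\in\mathcal R}\ \mathbb E_{\rho_E}[r]-\frac{2\gamma}{n}\sum_{i=1}^n\mathbf 1\{a_i=\pi(s_i)\}\,r(s_i').$$

The empirical term is an unbiased estimate of $\mathbb E_{\rho_\pi}[r]$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ all these estimates have error at most

$$e_n=\sqrt{8\ln(2|\Pi||\mathcal R|/\zeta)/n}.$$

The true expert lies in $\Pi$ and has gap zero. Every $\eta$-minimizer therefore has gap at most $\eta+2e_n$. ∎

## Appendix B: Proofs for Section 4

**Proof for Theorem 4.1.** Hilbert's inequality [28] states that, for real vectors $p$ and $q$,

$$\Big|\sum_{i\ne j}\frac{p_iq_j}{i-j}\Big|\le\pi\|p\|_2\|q\|_2,$$

where $\pi<3.2$ is the numerical constant. Fix $\omega$. Apply the inequality with $(p_i,q_j)=(c_{g_i},1)$, and again with $(p_i,q_j)=(\delta_{g_i}(\omega),w_j(s,a))$. The sum in (1) has absolute value at most $3.2(2+2CH)\ell\le B\ell$. Thus

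$$-3B\ell\le\Phi(\theta;\omega)\le-B\ell, \tag{2}$$

and the loss lies in $[0,1]$.

Write $\Phi(\theta)$ for the mean. If $\theta$ has excess risk at most $1/(12K)$, then $\Phi(\theta)\ge\sup\Phi-B$. By (2), lists of length $K$ score at least $-3BK$, and lists of length $4K$ score at most $-4BK$. Since $K\ge2$, the length of $\theta$ is less than $4K$.

Fix $r\in\mathcal R$ and let $g=(r,V_r^{\pi_{\bar w}})$. Appending $(w^*,g)$ to $\theta$ gives a valid parameter $\theta^+$. Since $U$ is affine in $w$ and $U(w^*,\cdot)=0$,

$$B\ge\Phi(\theta^+)-\Phi(\theta)=\sum_{j=1}^{\ell}\frac{U(w_j,g)-U(w^*,g_j)}{\ell+1-j}-2B=h_\ell\,U(\bar w,g)-2B.$$

Lemma 2.2 now gives $\mathbb E_{\rho_E}[r]-\mathbb E_{\rho_{\pi_{\bar w}}}[r]\le3B/h_\ell\le39CH/\ln K$. Take the supremum over $r$. ∎

In the next two proofs, $w$ ranges over all weights in $[0,C]$. The pair $g=(r,V)$ ranges over all $r$ in the closed convex hull of $\mathcal R$ and all $|V|\le H$. By Lemma 2.2, $\operatorname{gap}_P(\pi_w)\le\max_gU(w,g)$.

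**Proof for Proposition 4.2.** Let $\Theta$ contain all kernels $\hat P$ with entries at least $\iota/|\mathcal S|$. Use the loss $-\ln\hat P(s'|s,a)/\ln(|\mathcal S|/\iota)$. Output $\pi_{\hat w}$, where $\hat w$ minimizes $\max_g\hat U(w,g)$ and $\hat U$ is the payoff under $\hat P$.

The kernel $(1-\iota)P+\iota/|\mathcal S|$ lies in $\Theta$, and the KL divergence from each row of $P$ to its corresponding row is at most $2\iota$. The stated tolerance therefore implies $\mathbb E_\mu\mathrm{KL}(P\|\hat P)\le3\iota$. By Pinsker's and Jensen's inequalities, $|U-\hat U|\le CH\sqrt{6\iota}$ everywhere. Comparing $\hat w$ with $w^*$ gives

$$\max_gU(\hat w,g)\le2CH\sqrt{6\iota}=\varepsilon.\qquad∎$$

**Proof for Proposition 4.3.** Let $\|\cdot\|$ be the $L^2(\mu)$ norm and put $\lambda=\varepsilon/C^2$. The function

$$F(w,g)=U(w,g)+\tfrac\lambda2\|w\|^2$$

is continuous and convex-concave on compact convex sets. It has a saddle point, whose first coordinate we call $w_\lambda$.

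With deterministic dynamics, $\delta_g$ is a function of $(s,a)$. The minimizer of $F(\cdot,g)$ is then $w_g=\min\{C,\max\{0,\delta_g/\lambda\}\}$. Put $D(g)=F(w_g,g)$. Take $\theta=(w,g)$, output $\pi_w$, and minimize

$$-D(g)+\tfrac\lambda2\|w-w_g\|^2.$$

This is the mean of a function of one transition, with range $O(CH)$. Its minimum is $-\max D$.

Strong convexity gives $\frac\lambda2\|w_\lambda-w_g\|^2\le F(w_\lambda,g)-D(g)\le\max D-D(g)$. An unnormalized excess risk $\xi$ therefore satisfies $\xi\ge\frac\lambda4\|w-w_\lambda\|^2$. Comparison with $w^*$ gives $\max_gU(w_\lambda,g)\le\lambda C^2/2$. Since $|\delta_g|\le2H$,

$$\operatorname{gap}_P(\pi_w)\le\lambda C^2/2+4H\sqrt{\xi/\lambda}.$$

This is at most $\varepsilon$ when $\xi\le\varepsilon^3/(64C^2H^2)$. Rescale the loss to $[0,1]$. ∎

**Proof for Corollary 4.4.** For the left inequality, use Theorem 4.1 with $K=\lceil e^{39CH/\varepsilon}\rceil$, and Proposition 4.2.

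For the right inequality, use Theorem 3.1 with $m=1$ and

$$L=\min\big\{\lfloor\gamma/(5\varepsilon)\rfloor,\ \lfloor\log_2d\rfloor-2\big\}.$$

Then $|\mathcal S|\le2^d$ and $\gamma/(4L)>\varepsilon$. Hence $\eta^*\le2^{4-L}\le\max\{32\cdot2^{-\gamma/(5\varepsilon)},128/d\}$. ∎

## Appendix C: Proofs for Section 5

**Proof for Theorem 5.1.** Put $N=32\cdot4^Lm^2(n+b+5)$. Add an independent uniform index $j\in\{1,\dots,N\}$ to the initial state, and add two *key actions*. For each index, one key is correct. The correct key draws the absorbing state from the fixed law in Lemma 3.2, and the wrong key leads to $\bot$. The actions $\pm1$ behave as before. We again take $\mu=\rho_E\times\mathrm{Unif}(\mathcal A)$.

The expert plays the correct key, and a fixed action in absorbing states. The earlier experts still reproduce its state occupancy. The proof of Theorem 3.1(b), using only the actions $\pm1$, is therefore unchanged.

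Let $q(\pi)$ be the probability that $\pi$ plays the correct key at the initial state. Define $f_t(\pi)$ as before, with key actions contributing zero. It does not depend on which keys are correct. Lemma 3.3 gives

$$\operatorname{gap}(\pi)\ge\frac{\gamma}{4L}\big(1-f_t(\pi)-q(\pi)\big). \tag{3}$$

Draw the correct keys, the labels and $t\in\{1,\dots,T-1\}$ independently and uniformly. The keys and demonstrations are jointly independent of $t$ and the labels. Condition on the demonstrations. This fixes the objective and at most $n$ keys, and the other keys remain independent and uniform. Let $\bar{\mathcal J}$ be the risk averaged over those other keys.

Lemma 3.4 holds for every fixed choice of keys. In its proof, generate the unused variables $z,x$ with $a=1$ whenever a key is played. The lemma thus holds for $\bar{\mathcal J}$ too. The proof of Proposition 3.5 uses only this lemma, the range $[0,1]$, and the sign symmetry of $f_t$. So, with probability at least $1/4$, some $\theta$ has $f_t(\pi_\theta)\le0$ and excess $\bar{\mathcal J}$-risk at most $12\cdot2^{-L}$.

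Now also fix $t$ and the labels. Changing one key changes $\mathcal J$ by at most $m/N$, which bounds the probability that its index is drawn. For each parameter, McDiarmid's inequality gives

$$\Pr\big(|\mathcal J-\bar{\mathcal J}|>2^{1-L}\big)\le2\exp\big(-8N/(4^Lm^2)\big).$$

The mean of $q(\pi_\theta)$ is at most $1/2+n/N\le5/8$. Hoeffding's inequality gives $\Pr(q(\pi_\theta)>3/4)\le e^{-N/32}$. Over all $2^b$ parameters, these probabilities sum to less than $1/20$.

With probability at least $1/5$, then, some parameter has excess risk at most $12\cdot2^{-L}+2\cdot2^{1-L}=2^{4-L}$ and, by (3), gap at least $\gamma/(16L)$. This probability is an average over environments, so at least one fixed environment attains it. ∎

**Proof for Proposition 5.2.** For (a), take $P$ and $\theta$ from Theorem 3.1. Then $\operatorname{dist}(\theta,\theta_P)\le\sqrt{2^{4-L}/\lambda}\le\gamma/(8L)$. The Lipschitz condition gives the claim.

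For (b), draw the labels uniformly, and let $\nu_t$ be the Gibbs distribution at $P_t$. Define

$$F_t=-\tau^{-1}\ln\mathbb E_{\theta\sim\text{prior}}\,e^{-\tau\mathcal J(\theta,P_t)}\in[0,1].$$

Then

$$\mathrm{KL}(\nu_{t-1}\|\nu_t)=\tau\Big(F_{t-1}-F_t+\mathbb E_{\theta\sim\nu_{t-1}}\big[\mathcal J(\theta,P_t)-\mathcal J(\theta,P_{t-1})\big]\Big).$$

As in Proposition 3.5, the average of this divergence over $t$ and the labels is at most $3\tau2^{-L}\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

By sign symmetry, the event $f_t(\pi_\theta)\le0$ has average probability at least $1/2$ under $\nu_{t-1}$. It therefore has average probability at least $1/4$ under $\nu_t$. Fix an environment where the probability is at least $1/4$, and apply Lemma 3.3. ∎

**Proof for Proposition 5.3.** Put $\lambda=\eta/4$ and $Z=\sum_{i=1}^k\lambda^{i-1}\le4/3$. Define one direct objective on tuples $(\theta_1,\dots,\theta_k)$. Its experiment chooses stage $i$ with probability $\lambda^{i-1}/Z$ and evaluates that stage's loss. Its batch size is $m$, and its policy is the learner's final policy.

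Suppose stage $i$ has excess risk greater than $\eta$. Replace $\theta_i$ by a parameter that is better by more than $\eta$, and choose the later parameters arbitrarily. Earlier losses are unchanged, and each later loss rises by at most one. The combined risk falls by more than

$$\frac{\lambda^{i-1}}{Z}\Big(\eta-\frac{\lambda}{1-\lambda}\Big)\ge2\lambda^i\ge\lambda^k.$$

Every tuple with combined excess risk at most $\lambda^k$ is therefore a valid run of the learner. By Theorem 3.1, the guarantee requires $(\eta/4)^k<2^{4-L}$. Take logarithms. ∎
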